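# ARM-ACQUIRING BANDITS WITH ARBITRARY ARRIVALS

Claude

*Autonomous unpublished manuscript*

We consider the discounted allocation of effort among finite-state Markov projects when new projects appear in an arbitrary exogenous stream, not known in advance. The Gittins index policy, given a geometrically distributed head start, is shown to earn at least as much as the best policy which foresees the whole stream. If rewards may have either sign, the index policy with a random starting time is exactly minimax. With discount factor $\beta$ and a stream ending by time $n$, it secures the fraction $1/(1+(1-\beta)n)$ of the clairvoyant reward, and no policy guarantees more. If rewards are nonnegative, the best fraction is of exact order $1/\log(2+(1-\beta)n)$, and this order is attained by a different policy.

*Key words and phrases.* Multiarmed bandit, allocation index, minimax policy, prophet inequality.

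## 1. Introduction

In the multiarmed bandit problem a single worker divides time among several projects. A project changes state and yields reward only while it is being operated, and the aim is to maximise expected discounted reward. Gittins and Jones (1974) showed that each project can be given an index, and that it is optimal always to operate a project of greatest index. Whittle (1981), following Nash (1973), proved that an index policy remains optimal when new projects arrive in independent, identically distributed bundles of known law.

Whittle was explicit about the limits of this model. It describes routine exploration, such as the screening of compounds, in which new projects resemble old ones. He doubted that a rational method of selection could provide for real advances, whose nature cannot be described beforehand. Yet such advances are a main reason for hesitating before one commits effort to a long project.

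There is a precise question here which needs no model of the future. Let the stream of new projects be arbitrary, each project becoming known only when it appears. Compare the worker with a *clairvoyant*, who is told the whole stream at the outset but must discover the outcomes of projects by operating them. What fraction of the clairvoyant's reward can the worker guarantee, and by what policy?

We answer this question exactly, and the answer is again an index theorem. It rests on one inequality. Let $\Phi(\omega)$ be the clairvoyant's reward on the stream $\omega$, and $G(\omega)$ the reward of the index policy. Let $\omega^s$ be the stream in which every project arrives $s$ periods earlier, or at time 0 if that is later. Then

$$\Phi(\omega)\le E\,G(\omega^S),\qquad P(S=s)=(1-\beta)\beta^s \tag{1}$$

for every stream (Theorem 1). Thus a head start of about one discount horizon is worth at least as much as complete foresight. No stochastically smaller head start will do, whatever policy is used.

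From (1) we deduce that, on streams which end by time $n$, the index policy with a suitable random starting time earns at least $\Phi/h_n$, where

$$h_n=1+(1-\beta)n. \tag{2}$$

No policy guarantees more. Moreover, for any policy whatever, there is a randomly started index policy whose guaranteed fraction is at least as large for every $n$ simultaneously (Theorem 2). A routine stream of known law may continue for ever in the background, so that Whittle's theorem is the case $n=0$.

The optimality asserted here is in the minimax sense. We do not claim that the index policy is optimal for a particular dependent arrival law. Also, the proof that $1/h_n$ cannot be improved uses projects with large initial costs. Whittle's formulation permits these, but many applications have nonnegative rewards, and we treat that case too. The best guarantee then lies between $(1/5-o(1))/\ln h_n$ and $(4\ln 2+o(1))/\ln h_n$ as $h_n\to\infty$ (Theorems 4 and 5). We have not determined the constant. Along the way we show that foresight is worth at most a factor 5 when the bundles are independent, with known but arbitrarily varying laws (Theorem 3).

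The exact theory of open bandits was developed further by Varaiya, Walrand and Buyukkoc (1985), Weiss (1988), Lai and Ying (1988) and Bertsimas and Niño-Mora (1996), for time-homogeneous arrival or branching mechanisms. The closest results we know for other arrivals concern other criteria. Megow and Vredeveld (2014) obtain a factor 2 for the weighted completion time of stochastic jobs with arbitrary release dates. Hong and Scully (2023) bound the excess mean cost of the Gittins policy in queues with renewal arrivals. Zheng, Xu and Yang (2026) study statistical regret with arriving arms, under structural restrictions. In form, (1) resembles the theorems of Bulow and Klemperer (1996) and Kalyanasundaram and Pruhs (2000), in which a modest extra resource replaces information. Borrowed techniques are credited where they are used.

## 2. Formulation

Time takes the values $0,1,2,\dots$, and $0<\beta<1$. In each period one may operate one available project or remain idle. A project operated in state $u$ yields expected reward $R(u)$. It is then replaced by a finite random collection of projects, its *successors*, whose law depends only on $u$. We assume that only finitely many states can be reached from any given state. The classic project has exactly one successor, namely itself in its new state.

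It is convenient to suppose that the whole family tree of each arriving project is drawn in advance, independently of the other trees. The successors of a project are revealed when it is operated.

A *stream* is a sequence $\omega=(W_0,W_1,\dots)$ of finite bundles of projects, the bundle $W_t$ being available from time $t$. It *ends by* $n$ if $W_t$ is empty for $t>n$. When a project arrives one learns its state, and the rewards and successor laws of all states reachable from it. We assume that

$$|R(u)|\le K(1-\beta) \tag{3}$$

throughout the stream. The finite constant $K$ may depend on the stream, and is not disclosed.

A *policy* chooses its action at time $t$, possibly at random, from knowledge of $W_0,\dots,W_t$ and of the results of earlier operations. Its expected total discounted reward is $V=V(\omega)$. The supremum of this quantity over all policies, for the given $\omega$, is the clairvoyant reward $\Phi=\Phi(\omega)$. We write $\Phi_n$ for the clairvoyant reward when bundles after time $n$ are deleted. An inequality valid for every stream holds also for a random exogenous stream, by conditioning.

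If the bundles are divided between two streams $\omega'$ and $\omega''$, then

$$\Phi(\omega')\le\Phi(\omega)\le\Phi(\omega')+\Phi(\omega''). \tag{4}$$

The first inequality holds because projects can be ignored. The second holds because a policy for $\omega$ can be imitated on either part by simulating the other, and idling whenever a simulated project is called for.

Whittle's routine arrivals, with finitely many states and a known law, are included as follows. Count the routine arrivals of each period among the successors of the project then operated. Place in $W_0$ a permanent project of zero reward to represent inactivity. Idling in our sense then means being inactive and discarding that period's routine arrivals. The stream $\omega$ lists only the initial projects and the unforeseen ones, and it is these which the clairvoyant knows.

## 3. The index and its levels

Suppose that each state $u$ has been given a number $M(u)$. Call a project *urgent at level* $m$ if $M(u)>m$. The *work-load* of a collection of projects at level $m$ is the number of operations needed to rid it of urgent projects, when only urgent projects are operated. Equivalently, it is the number of members of the family trees which are urgent and have only urgent ancestors in those trees. It does not depend on the order of operations, and may be infinite. We put $\beta^\infty=0$.

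Let $\sigma(u,m)$ be the work-load of the successors of a project in state $u$.

**LEMMA 1.** *There is a unique function $M$ such that, for all $u$,*

$$R(u)=(1-\beta)M(u)-\beta\int_{M(u)}^\infty E\big[1-\beta^{\sigma(u,m)}\big]\,dm. \tag{5}$$

*The value $M(u)$ depends only on the states reachable from $u$, and $M(u)\le K$.*

**PROOF.** Work in a finite set of states closed under succession. For a trial function $M$, which may take the value $-\infty$, put

$$f_u(y)=R(u)-(1-\beta)y+\beta\int_y^\infty E\big[1-\beta^{\sigma(u,m)}\big]\,dm .$$

This decreases strictly and continuously from $+\infty$ to $-\infty$. Its value at $y$ involves only the sets $\{x:M(x)>m\}$ for $m\ge y$.

Begin with $M\equiv-\infty$. Repeatedly choose an unassigned state $u$ for which $f_u$ has the largest zero $y$, and set $M(u)=y$. This changes no $f_x$ on $[y,\infty)$. Hence the values assigned are nonincreasing, and equations already satisfied remain so. The first value is $\max R/(1-\beta)\le K$.

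Suppose that two solutions $M,M'$ differ. Let $y$ be the largest value taken by either at a state where they differ, say $y=M(u)>M'(u)$. They define the same urgent sets at all levels $m\ge y$. The function $f_u$ formed from $M'$ therefore vanishes at both $y$ and $M'(u)$, which is impossible. Finally, a solution remains a solution when restricted to a closed subset of states, so uniqueness gives the assertion about dependence. □

Equation (5) results from inserting Whittle's (1981) integral formula into the condition for indifference between continuing and retiring. Thus $M$ is the Gittins index, expressed as a retirement reward. We shall need no property of it beyond (5).

The *index policy* operates an available project of greatest index if that index is positive, and otherwise idles. Let $G_s$ be the reward obtained by idling until time $s$ and using the index policy from then on. In the notation of (1), $G_s=\beta^sG(\omega^s)$.

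For $m\ge0$ define the *reward at level* $m$ by

$$\rho(u,m)=\begin{cases}1-\beta, & m<M(u),\\ -\beta E\big[1-\beta^{\sigma(u,m)}\big], & m\ge M(u),\end{cases}$$

and give idling the reward zero at every level. By (5),

$$R(u)\le\int_0^\infty\rho(u,m)\,dm,\quad\text{with equality if } M(u)\ge0. \tag{6}$$

The integrand is bounded and vanishes for $m\ge K$, so the integral may be interchanged with expectations and discounted sums.

At a given level, then, urgent work is paid at a flat rate. Operating a project which is not urgent costs the expected value of the urgent work it releases, reckoned as if that work were done at once. This is a form of the fair-charge argument of Weber (1992), and is related to the conservation laws of Bertsimas and Niño-Mora (1996).

## 4. The head-start inequality

Fix a stream and a level $m\ge0$. Call a project *primary* if it and all its ancestors are urgent. Let $w_t$ be the work-load of $W_t$, which is the number of primary members of its family trees. Define

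$$e_s=e_s(m)=\inf\{t\ge s:\ w_0+\dots+w_t\le t-s\},$$

$$\Gamma_s=\int_0^\infty E\big[\beta^s-\beta^{e_s(m)}\big]\,dm. \tag{7}$$

The time $e_s$ has two meanings. A worker who begins at time $s$ first runs out of primary work at $e_s$. A worker who begins at time 0 must, by the end of period $e_s$, have spent $s+1$ periods on something other than primary work. The first meaning bounds the index policy from below, and the second bounds the clairvoyant from above.

**LEMMA 2.** $\Phi\le(1-\beta)\sum_{s\ge0}\Gamma_s$.

**PROOF.** Consider any policy, and its reward at level $m$. Every urgent project which is not primary has a nearest ancestor which is not urgent. Attribute its operation to that ancestor.

Suppose that a project which is not urgent is operated at time $t$, in state $u$, and that its successors have work-load $\sigma$. At most $\sigma$ operations are attributed to it, and they occur at distinct times after $t$. Their discounted reward is therefore at most

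$$(1-\beta)(\beta^{t+1}+\dots+\beta^{t+\sigma})=\beta^{t+1}(1-\beta^\sigma). \tag{8}$$

When the project is chosen, nothing has been seen of its descendants. The conditional expectation of (8) is thus $-\beta^t\rho(u,m)$. It follows that all operations other than primary ones together contribute at most zero in expectation.

Let $t_0<t_1<\cdots$ be the periods not spent on primary projects, with $t_s=\infty$ if there are too few. If $e_s$ is finite, then at most $e_s-s$ of the periods $0,\dots,e_s$ can be spent on primary projects. Hence $t_s\le e_s$. The discounted reward from primary projects is therefore

$$1-(1-\beta)\sum_s\beta^{t_s}\le1-(1-\beta)\sum_s\beta^{e_s}=(1-\beta)\sum_s(\beta^s-\beta^{e_s}).$$

Take expectations, integrate over $m$, and use (6). □

**LEMMA 3.** $G_s\ge\Gamma_s$.

**PROOF.** At every level $m\ge0$, the index policy operates an urgent project whenever one is available.

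We claim that it operates a primary project at each time $t$ with $s\le t<e_s$. Suppose that its first $t-s$ operations were primary. Since $w_0+\dots+w_t>t-s$, some primary project is available. All available urgent projects are primary, since no other kind of project has yet been operated. The claim follows by induction. These periods yield $\beta^s-\beta^{e_s}$ at level $m$.

Suppose that at a later time $t$ the policy operates a project which is not urgent, whose successors have work-load $\sigma$. Urgent work is then available in each of the next $\sigma$ periods, whatever else arrives. These periods yield the amount (8), which in expectation repays the cost incurred at $t$. The runs of periods following different such operations are disjoint, because they contain only urgent operations. All remaining periods contribute nonnegatively.

The expected reward at level $m$ is therefore at least $E[\beta^s-\beta^{e_s}]$. The policy operates only projects of positive index, so (6) holds with equality, and integration completes the proof. □

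**THEOREM 1.** *For every stream,*

$$\Phi\le(1-\beta)\sum_{s\ge0}G_s .$$

*Equivalently, (1) holds.*

**PROOF.** Combine Lemmas 2 and 3. □

If the stream ends by time 0, then $G_s=\beta^sG_0$, and the theorem reads $\Phi\le G_0$. This is the index theorem of Gittins and Jones, together with its extensions by Whittle and Weiss in the present setting.

## 5. Optimality of the randomly started index policy

**THEOREM 2.** *Let rewards of either sign be allowed, and let $c(0)\ge c(1)\ge\dots\ge0$.*

(i) *Suppose that*

$$c(0)+(1-\beta)\sum_{a=1}^n c(a)\le1 \tag{9}$$

*for all $n$. Start the index policy at time $s$ with probability $\pi_s=c(s)-\beta c(s+1)$, and with the remaining probability never start. Then $V\ge c(n)\Phi_n$ for every stream and every $n$.*

(ii) *Conversely, fix $n$. Suppose that some policy has $V\ge c(a)\Phi$ on every stream ending by $a$, for each $a\le n$. Then (9) holds.*

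*In particular, the largest fraction of $\Phi$ which can be guaranteed on streams ending by $n$ is $1/h_n$. It is attained by starting the index policy at each of the times $0,\dots,n-1$ with probability $(1-\beta)/h_n$, and at time $n$ with probability $1/h_n$.*

**PROOF.** (i) The $\pi_s$ are nonnegative, and by (9) their sum is at most one. Deleting the bundles after time $n$ cannot increase $e_s$. So Lemma 3 remains true if $\Gamma_s$ is calculated for the truncated stream, as we now suppose it to be. Then $\Gamma_s=\beta^{s-n}\Gamma_n$ for $s\ge n$. Also $\pi_s\ge(1-\beta)c(n)$ for $s<n$, and $\sum_{s\ge n}\pi_s\beta^{s-n}=c(n)$. Since $\Gamma_s\ge0$, Lemma 2 gives

$$V\ge\sum_s\pi_s\Gamma_s\ge c(n)\Big[(1-\beta)\sum_{s<n}\Gamma_s+\Gamma_n\Big]=c(n)(1-\beta)\sum_{s\ge0}\Gamma_s\ge c(n)\Phi_n .$$

(ii) Fix $\varepsilon>0$ and $N>n$. Choose positive numbers $y_0,\dots,y_n$, with sum $Y$, and a number $L$, so that

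$$y_0+\dots+y_{a-1}\le\varepsilon\beta^ay_a,\qquad Y\le\varepsilon(1-\beta)\beta^NL.$$

*Contract* $a$ is a deterministic project which lasts for $N+1$ operations. The first pays $y_a-L$, the last pays $\beta^{-N}L$, and the others pay nothing. If begun at time $t$ and completed without a pause, it yields $\beta^ty_a$. If begun at $t$ and interrupted, it yields at most $\beta^t(y_a-(1-\beta)L)$.

Let contract 0 arrive at time 0. For $a=1,\dots,n$ independently, let contract $a$ arrive at time $a$ with probability $1-\beta$. We estimate in two ways the expected number $Z$ of contracts which the policy begins by time $N$.

On any realisation of the stream, let $\delta$ be the probability that a contract begun by time $N$ is interrupted. Then $0\le V\le Y-(1-\beta)\beta^NL\delta$, so $\delta\le\varepsilon$. Two contracts cannot both be begun by time $N$ without an interruption. Hence $Z\le1+n\varepsilon$.

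Now condition on the stream up to time $a$, and suppose that contract $a$ has arrived. Let $p(d)$ be the probability that the policy would begin it at time $a+d$ if nothing further arrived. On that truncated stream $\Phi\ge\beta^ay_a$, and so

$$c(a)\beta^ay_a\le V\le\varepsilon\beta^ay_a+\beta^ay_a\sum_{d\ge0}\beta^dp(d).$$

In the random stream, the probability that nothing arrives at times $a+1,\dots,a+d$ is at least $\beta^d$. In that event the policy behaves up to time $a+d$ as it does on the truncated stream. It therefore begins contract $a$ by time $N$ with conditional probability at least

$$\sum_{d\le N-a}\beta^dp(d)\ge c(a)-\varepsilon-\beta^{N-n}.$$

Summing over $a$, we obtain

$$c(0)+(1-\beta)\sum_{a=1}^nc(a)-(n+1)(\varepsilon+\beta^{N-n})\le Z\le1+n\varepsilon .$$

Let $\varepsilon\to0$ and $N\to\infty$ to obtain (9).

For the final assertion, take $c(a)$ constant for $a\le n$ and zero thereafter. □

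The rapidly growing values $y_a$ are familiar from prophet inequalities for dependent variables; see Hill and Kertz (1992). The additional feature here is that an offer can be taken up late. The arrival rate $1-\beta$ is the one which makes such delay useless.

Given any policy, let $c(n)$ be the fraction it guarantees on streams ending by $n$, or zero if it guarantees no positive fraction. By (ii) this sequence satisfies (9). By (i), one randomly started index policy matches all these guarantees at once. The only design decision is thus the law of the starting time.

**COROLLARY.** *Suppose that a random head start $S$, with a policy which may depend on $S$, gives $EV(\omega^S)\ge\Phi(\omega)$ for all streams. Then $E\beta^{-\min(S,n)}\ge h_n$ for every $n$. The geometric law in (1) gives equality for every $n$, so no strictly stochastically smaller law will serve.*

**PROOF.** Let $\omega$ end by $n$, and put $s'=\min(s,n)$. A policy for $\omega^s$ can be used on $\omega$ from time $s'$, with its reward multiplied by $\beta^{s'}$. Choose $s$ with probability proportional to $P(S=s)\beta^{-s'}$. The resulting policy guarantees the fraction $1/E\beta^{-\min(S,n)}$, and Theorem 2 applies. For the geometric law the expectation is $n(1-\beta)+1$. □

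## 6. Uninterrupted plans

The contracts of Theorem 2 are dangerous because they cannot be abandoned without loss. To treat nonnegative rewards we need a different bound on $\Phi$, which we develop first for rewards of either sign.

In this section the bundles may be random. We suppose them independent, each with countably many possible values and a known law, and with a common bound (3). A fixed stream is a special case. Let $B$ be the least integer with $\beta^B<1/2$. Then

$$\beta^{B-1}\ge\tfrac12,\qquad \tfrac12<(1-\beta)B<2. \tag{10}$$

A *plan* for bundle $a$ is a randomised rule for operating that bundle and its descendants in consecutive periods, and then stopping for good. It observes nothing outside the bundle. Let $\tau\le\infty$ be the number of its operations and $R_0,R_1,\dots$ their rewards. Its *return*, and its *load* at time $t$, are

$$r_a=E\sum_{j<\tau}\beta^{a+j}R_j,\qquad \ell_a(t)=(1-\beta)E\sum_{j<\tau,\ a+j\ge t}\beta^{a+j-t}.$$

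The expectations include the randomness of $W_a$. Note that $\beta^t\ell_a(t)$ is nonincreasing in $t$, and that $\ell_a(t)\le\ell_a(0)$ for $t<0$. Return and load can be scaled down together by mixing with the null plan, for which $\tau=0$.

**LEMMA 4.** *For any policy, even one told the stream in advance, there are plans whose total return equals its expected reward, and for which*

$$\sum_a\ell_a(t)\le1 \tag{11}$$

*for all $t\ge0$.*

**PROOF.** The plan for bundle $a$ privately simulates the policy and all the other bundles. It also draws a uniform variable $U$ on $(0,1)$. Let $t_{aj}$ be the simulated time of operation number $j=0,1,\dots$ on bundle $a$ or its descendants, infinite if there is none. The plan performs this operation if $U<\beta^{t_{aj}-a-j}$, and otherwise stops.

The delay $t_{aj}-a-j$ is nonnegative and nondecreasing in $j$. Given the course of the policy, the probability that $\tau>j$ is therefore $\beta^{t_{aj}-a-j}$. Hence $r_a=E\sum_j\beta^{t_{aj}}R_j$, and the returns add to the policy's reward. Similarly,

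$$\sum_a\ell_a(t)=(1-\beta)E\sum_{a+j\ge t}\beta^{t_{aj}-t}.$$

The finite times in this sum are distinct and at least $t$, which gives (11). □

The representation of delay as random stopping is related to the argument of Varaiya, Walrand and Buyukkoc (1985). In the next lemma we adjust admission probabilities so as to collect a fixed share of each return, as do Alaei (2014) and Ma (2018).

**LEMMA 5.** *Let plans be given for the bundles $a\le n$, where $n\le\infty$, and let (11) hold for $0\le t\le n$. Then there is a policy which earns $r_a/5$ from each bundle $a$. Its treatment of bundle $a$ does not depend on later bundles or their plans.*

**PROOF.** Take the bundles in order of arrival. The turn of bundle $a$ comes at the first time $a+D_a\ge a$ at which all work on earlier bundles is over. Put $\eta_a=\beta^{D_a}$. If $\eta_a<1/2$, discard the bundle. Otherwise admit it with probability

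$$\theta_a=\frac1{5E[\eta_a;\ \eta_a\ge1/2]},$$

and on admission carry out its plan. The bundle and the course of its plan are independent of $D_a$ and of the decision to admit. Since $E[\eta_a;\text{ admitted}]=1/5$, the bundle yields $r_a/5$.

It remains to show that $\theta_t\le1$, given that this holds at earlier dates. The periods $t,\dots,t+D_t-1$ are all occupied by earlier bundles, and $1-\eta_t=(1-\beta)\sum_{i<D_t}\beta^i$. Operation $j$ of an admitted bundle $a$ takes place at time $a+D_a+j$, with $D_a\le B-1$. This time is at least $t$ only if $a+j\ge t-B+1$. Hence

$$1-E\eta_t\le\frac{1-\beta}5\sum_{a<t}E\sum_{j<\tau,\ a+j\ge t-B+1}\beta^{a+j-t}=\frac{\beta^{1-B}}5\sum_{a<t}\ell_a(t-B+1)\le\frac25 .$$

Therefore $E[\eta_t;\ \eta_t\ge1/2]\ge E(2\eta_t-1)\ge1/5$, as required. □

**THEOREM 3.** *For independent bundles with known laws, as described above, the optimal expected reward without foresight is at least $E\Phi/5$.*

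**PROOF.** By (3), a clairvoyant can come arbitrarily close to $E\Phi$ while using only finitely many bundles. Apply Lemmas 4 and 5 to such a policy. □

## 7. Nonnegative rewards

We return to a fixed unknown stream, which for the moment ends by $n$. Plans must now be chosen as the bundles arrive. We use exponential congestion prices, in the manner of Awerbuch, Azar and Plotkin (1993). Put

$$q=8+\lceil\ln h_n\rceil,\qquad\lambda=\ln h_n+4\ln q .$$

Let $\mathcal T$ be the set of multiples of $\lceil B/q\rceil$ in $[0,n]$. By (10), $|\mathcal T|\le2qh_n$. Since $1\le\lambda\le3q$ and $q\ge8$,

$$|\mathcal T|(1+q\lambda)\le h_nq^4=e^\lambda. \tag{12}$$

Also $\lceil B/q\rceil-1\le(B-1)/q$. Hence plans which satisfy (11) on $\mathcal T$ will satisfy it throughout $[0,n]$ after scaling by $2^{-1/q}$.

For a given bundle, the attainable vectors $(r,\ell)=(r,(\ell(t))_{t\in\mathcal T})$ form a convex set, since plans can be mixed. The set is compact. Indeed, a plan specifies a distribution on finitely many actions at each of countably many histories, and the discounted expectations are continuous in these distributions.

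Let $\Lambda_a$ be the greatest total return from plans for bundles $0,\dots,a$ which satisfy (11) on $\mathcal T$. It is known at time $a$ and is nondecreasing in $a$. By Lemma 4, $\Lambda_n\ge\Phi$.

A *run with scale* $v>0$ chooses plans for consecutive bundles as follows. For a load vector $z$ define

$$\Psi(z)=\frac v{\lambda|\mathcal T|}\sum_{t\in\mathcal T}e^{\lambda z(t)} .$$

Let $z_{a-1}$ be the total load of the plans already chosen in the run, initially zero. For bundle $a$ choose a plan maximising $r-\Psi(z_{a-1}+\ell)$.

**LEMMA 6.** *Consider a run with scale $v$, up to a date $b$ at which $\Lambda_b\le qv$. Its plans satisfy (11) on $\mathcal T$. If $(r_a^*,\ell_a^*)$ are any plans for the same bundles which satisfy (11) on $\mathcal T$, then*

$$\sum r_a\ge\Big(\sum r_a^*-v\Big)\Big/\lambda .$$

**PROOF.** Comparison with the null plan gives $r_a\ge\Psi(z_a)-\Psi(z_{a-1})$. Thus $\Psi(z_b)\le v/\lambda+\sum r_a$. Suppose that $y=\max_tz_b(t)>1$. Scaling the plans by $1/y$ shows that $\sum r_a\le yqv$. Then (12) gives

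$$e^{\lambda y}\le|\mathcal T|(1+yq\lambda)\le ye^\lambda .$$

This is false for $y>1$ and $\lambda\ge1$, which proves the first assertion.

Let $p_a=\nabla\Psi(z_a)$. The first-order condition for a maximum over a convex set shows that the chosen plan maximises $r-p_a\cdot\ell$. Compare it with $(r_a^*,\ell_a^*)/\lambda$. Since $p_a\le p_b$ in every coordinate,

$$r_a-p_a\cdot\ell_a\ge(r_a^*-p_b\cdot\ell_a^*)/\lambda .$$

By convexity, $p_a\cdot\ell_a\ge\Psi(z_a)-\Psi(z_{a-1})$. By (11), $\sum_ap_b\cdot\ell_a^*\le\sum_tp_b(t)=\lambda\Psi(z_b)$. Summation therefore gives

$$\sum r_a-\Psi(z_b)+v/\lambda\ge\sum r_a^*/\lambda-\Psi(z_b),$$

which is the second assertion. □

**THEOREM 4.** *Suppose that all rewards are nonnegative.*

(i) *For each $n$ there is a policy such that, on every stream ending by $n$,*

$$V\ge\frac{2^{-1/q}(1-2/\ln q)}{5\lambda}\,\Phi . \tag{13}$$

*The coefficient is $(1/5-o(1))/\ln h_n$ as $h_n\to\infty$, uniformly in $\beta$.*

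(ii) *There are an absolute constant $C$ and a policy depending only on $\beta$ such that $V\ge\Phi_n/(C(1+\ln h_n))$ for every stream and every $n$.*

**PROOF.** (i) We may assume $\Lambda_n>0$. Draw $U$ uniformly from $(0,1)$, and idle while $\Lambda_a=0$. Thereafter let $v_a$ be the largest number of the form $q^{i+U}$, with $i$ an integer, which does not exceed $\Lambda_a$.

Whenever $v_a$ takes a new value, abandon all earlier bundles and begin a new run, with scale $v_a$, at bundle $a$. Scale its plans by $2^{-1/q}$ and execute them by Lemma 5. Lemma 6 shows that this is possible throughout the run. Given $U$, the plans depend only on the stream, and not on the outcomes of operations.

Abandoned runs yield nonnegative reward. Suppose that the last run begins at date $a$, with scale $v$. Then $\Lambda_{a-1}<v$, where $\Lambda_{-1}=0$. In a family of plans attaining $\Lambda_n$, the bundles from $a$ onwards therefore return at least $\Lambda_n-v$. By Lemma 6, the plans of the last run return at least $(\Lambda_n-2v)/\lambda$ before scaling. Finally, $\log_q(\Lambda_n/v)$ is uniform on $(0,1)$, so $Ev\le\Lambda_n/\ln q$. This proves (13).

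(ii) The coefficient in (13) is at least $1/(C_0(1+\ln h_n))$ for an absolute constant $C_0$. For $j\ge0$, let *stage* $j$ consist of the dates $a$ with $2^j\le1+\ln h_a<2^{j+1}$. Let $P_j$ be the policy of (i) for the last date of this stage, applied to the bundles of this stage alone. Its expected reward $V_j$ can be calculated by the end of the stage. By (3), $V_j\to0$, so the $V_j$ have a maximum. If $n$ lies in stage $J$, then (4) gives

$$\Phi_n\le\sum_{j\le J}C_02^{j+1}V_j\le4C_0(1+\ln h_n)\max_jV_j .$$

We secure half of this maximum by a random choice between two schedules, a device used by Fung, Poon and Zheng (2012). Maintain two lists of stages, with stage 0 on the first. As each later stage begins, put it on the list which does not contain the best preceding stage, ties being resolved in favour of the earliest. Choose one list at the outset by a fair toss. Whenever a stage $j$ on that list begins, abandon all work and follow $P_j$.

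No stage is added to a list after the earliest stage attaining $\max V_j$ has been put on it. Thus $V\ge\frac12\max V_j$, and we may take $C=8C_0$. □

By (3) and (4), $\Phi\le\Phi_n+K\beta^{n+1}$. If $\Phi>0$, there is therefore an $n$ with $\Phi_n\ge\Phi/2$ and $h_n\le1+\ln(2K/\Phi)$. So the policy of (ii), without being told $K$, satisfies

$$V\ge\frac{\Phi}{2C\,[1+\ln(1+\ln(2K/\Phi))]}$$

on every stream with nonnegative rewards, even one which never ends.

## 8. An example

It remains to show that the logarithm in Theorem 4 is necessary. Long projects which pay only on completion behave much like intervals which must be accepted on arrival but may be abandoned. Canetti and Irani (1998) showed that no randomised rule for that problem has a constant guarantee. We prove directly the logarithmic bound needed here, allowing for the resumption of interrupted projects.

**THEOREM 5.** *For every policy and every integer $k\ge1$ there is a stream of deterministic projects with nonnegative rewards, ending by time $4kB2^k$, on which $\Phi\ge1$ and*

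$$V\le\frac{1+(k+1)2^{-k}}{1+k/4}\,\Phi .$$

*Hence, even with nonnegative rewards, no policy guarantees a fraction greater than $(4\ln2+o(1))/\ln h_n$ on streams ending by $n$, as $h_n\to\infty$.*

**PROOF.** *The stream.* Divide time into slots $0,\dots,2^k-1$, each of $g=4kB$ periods. A *block* is a set of slots obtained from the whole set by repeated halving. The whole set is *live* and has weight $\mu=1$. If a block $J$ has left half $J'$ and right half $J''$, put

$$\mu(J')=\mu(J)/2,\qquad\mu(J'')=\mu(J).$$

The half $J'$ is live exactly when $J$ is. The half $J''$ is live exactly when $J$ is live and an independent fair coin attached to $J$ shows heads.

At the start of each live slot $i$, one *job* arrives for each block $I$ containing $i$. Its *span* is the set of slots $i,\dots,\max I$. It needs $g$ operations for each slot of its span, and pays only at the last operation. The payment is fixed so that its discounted value is $\mu(I)$ if the job is never delayed. The job spanning all slots shows that $\Phi\ge1$.

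Let $\alpha_i$ be $\mu(\{i\})$ if slot $i$ is live, and zero otherwise. Halving preserves the expected total weight of live blocks. Thus $E\sum\alpha_i=1$, and the expected sum of the $\alpha_i$ over a block $J$, given that it is live, is $\mu(J)$.

*The clairvoyant.* Let $i<i'$ be consecutive live slots, and let $J$ be the smallest block containing both. The first slot of a live block is live, so $i'$ is the first slot of $J''$. The job belonging to $i$ and $J'$ therefore just fills the gap, and is worth $\mu(J)/2$. Every $J$ with a live right half arises exactly once in this way. The last live slot offers a job worth 1. Summing over the $k$ levels of halving, we obtain

$$E\Phi\ge1+\sum_J P(J\text{ live})\cdot\tfrac12\cdot\tfrac12\mu(J)=1+k/4. \tag{14}$$

*The policy.* Condition on its randomisation. Let $\mathcal F_j$ be generated by the coins of those blocks whose right halves begin at or before slot $j$. Say that a job *owns* a slot if it receives more than half its periods. Ownership of slot $j$ is $\mathcal F_j$-measurable.

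Fix a slot $i$ and a block $I$ containing it, with last slot $b$. For $j\in I$ put $Y_j=E(\alpha_j+\dots+\alpha_b\mid\mathcal F_j)$, and put $Y_{b+1}=0$. The slots of $I$ after $j$ are the disjoint union of the right halves of the blocks $J\subseteq I$ with $j\in J'$. Hence

$$Y_j=\alpha_j+\sum_{J\subseteq I,\ j\in J'}\tfrac12\mu(J)\,1\{J\text{ live}\}.$$

If $j$ is live, all these blocks are live, and the expression telescopes to $\mu(I)$. In every case, therefore, $Y_j\le\mu(I)$.

Let $A_j$ be the event that the job belonging to $i$ and $I$ arrives and owns all of the slots $i,\dots,j$. Since $\alpha_j=Y_j-E(Y_{j+1}\mid\mathcal F_j)$, summation by parts gives

$$\sum_{j=i}^bE[\alpha_j;A_j]=E[Y_i;A_i]-\sum_{j=i+1}^bE[Y_j;A_{j-1}\setminus A_j]\ge\mu(I)P(A_b).$$

Sum this over all jobs. A slot has at most one owner, so the jobs which own their entire spans yield at most $E\sum\alpha_j=1$ in expectation.

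Any other job, if completed at all, is delayed by at least $g/2$ periods. It yields at most $\beta^{2kB}\le4^{-k}$. There are at most $(k+1)2^k$ jobs, so

$$EV\le1+(k+1)2^{-k}.$$

Comparison with (14) shows that some realisation of the stream has the required property. For the last assertion, take the largest $k$ with $4kB2^k\le n$. By (10), $k\sim\log_2h_n$. □

## REFERENCES

ALAEI, S. (2014). Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM J. Comput.* **43** 930–972.

AWERBUCH, B., AZAR, Y. and PLOTKIN, S. (1993). Throughput-competitive on-line routing. In *Proc. 34th IEEE Symp. Foundations of Computer Science* 32–40.

BERTSIMAS, D. and NIÑO-MORA, J. (1996). Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.* **21** 257–306.

BULOW, J. and KLEMPERER, P. (1996). Auctions versus negotiations. *Amer. Econom. Rev.* **86** 180–194.

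CANETTI, R. and IRANI, S. (1998). Bounding the power of preemption in randomized scheduling. *SIAM J. Comput.* **27** 993–1015.

FUNG, S. P. Y., POON, C. K. and ZHENG, F. (2012). Improved randomized online scheduling of intervals and jobs. arXiv:1204.2933.

GITTINS, J. C. and JONES, D. M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani, ed.) 241–266. North-Holland, Amsterdam.

HILL, T. P. and KERTZ, R. P. (1992). A survey of prophet inequalities in optimal stopping theory. *Contemp. Math.* **125** 191–207.

HONG, Y. and SCULLY, Z. (2023). Performance of the Gittins policy in the G/G/1 and G/G/k, with and without setup times. arXiv:2304.13231.

KALYANASUNDARAM, B. and PRUHS, K. (2000). Speed is as powerful as clairvoyance. *J. ACM* **47** 617–643.

LAI, T. L. and YING, Z. (1988). Open bandit processes and optimal scheduling of queueing networks. *Adv. Appl. Probability* **20** 447–472.

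MA, W. (2018). Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Math. Oper. Res.* **43** 789–812.

MEGOW, N. and VREDEVELD, T. (2014). A tight 2-approximation for preemptive stochastic scheduling. *Math. Oper. Res.* **39** 1297–1310.

NASH, P. (1973). Optimal allocation of resources between research projects. Ph.D. thesis, Cambridge Univ.

VARAIYA, P. P., WALRAND, J. C. and BUYUKKOC, C. (1985). Extensions of the multiarmed bandit problem: the discounted case. *IEEE Trans. Automat. Control* **30** 426–439.

WEBER, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probability* **2** 1024–1033.

WEISS, G. (1988). Branching bandit processes. *Probab. Engrg. Inform. Sci.* **2** 269–278.

WHITTLE, P. (1981). Arm-acquiring bandits. *Ann. Probability* **9** 284–292.

ZHENG, D., XU, X. and YANG, Y. (2026). Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002.
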